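# Minimum up/down polytopes with start-up variables: a short proof of the Rajan–Takriti theorem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The unit commitment problem asks when each generator in a power system should run so that demand is met at least cost. Part of its difficulty is that a generator cannot be switched at will: it has a minimum up time $L$ and a minimum down time $l$. Consider one generator over $T$ periods, and let the binary variable $u_t$ record whether it is on in period $t$. Writing $[p,q]$ for the set of integers from $p$ to $q$, the two requirements are[^1]

$$
u_i-u_{i-1}\le u_t \qquad \forall i\in[2,T],\ \forall t\in[i,\min\{i+L-1,T\}], \tag{1}
$$

$$
u_{i-1}-u_i\le 1-u_t \qquad \forall i\in[2,T],\ \forall t\in[i,\min\{i+l-1,T\}]. \tag{2}
$$

Lee et al. (2004) describe the convex hull of these schedules by exponentially many inequalities. Rajan and Takriti (2005, Theorem 2.10) show that once start-up variables are added, $\mathcal O(T)$ inequalities suffice: the turn on/off inequalities and some trivial ones. Their proof extends a convex decomposition of a fractional point period by period, distributing the new start-ups and shut-downs among its members. Malkin (2003) obtained the description independently.

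Pochet and Wolsey (2006) and Queyranne and Wolsey (2017) extend the result to maximum up/down times, the latter also to bounds that vary over time. Queyranne and Wolsey pass to cumulative variables, in which the inequalities form the dual of a network flow problem and total unimodularity applies. This is the simplest earlier proof we know of.[^2]

In this paper, we prove the theorem of Rajan and Takriti in full from a single observation. List the initial state, the start-up variables and the shut-down variables in order of time. *The inequalities then say that each variable lies between zero and an affine function of the earlier ones, and the feasible schedules are the points where each variable equals one of its two bounds.* The theorem follows because a segment is the convex hull of its endpoints. No integrality theorem is needed, and no outside result is used.

Systems of this triangular shape are well known. With integer coefficients and nonnegative bounds they define Nakajima polytopes (Nakajima, 1986; Dais et al., 2001), and we claim no novelty for Lemma 2.3 below. In unit commitment, a single step of that lemma is used by Gentile et al. (2017) and Elgersma et al. (2026, Lemma III.1) to attach power output variables to a polytope already known to be integral. Our two bounding functions also occur in the proof of Lemma 2.9 of Rajan and Takriti, as the total weight of the schedules that are free to switch. What we contribute, and have not found in the literature, is that the minimum up/down polytope is itself triangular and that this proves the theorem.

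Sections 2.1 and 2.2 contain the whole proof. In Sections 2.3 and 2.4, the same observation recovers the facet results of Rajan and Takriti and handles minimum times that depend arbitrarily on the period. Section 3 compares the proofs, and Section 4 concludes.

## 2 Polyhedral study

Let $T\ge2$ and $L,l\in[1,T-1]$. This loses no generality, since a larger minimum time allows the same schedules as $T-1$. The set of feasible schedules is

$$
C_T(L,l)=\{(u,v)\mid u\in\{0,1\}^T \text{ satisfies (1), (2)},\ \ v_t=\max\{u_t-u_{t-1},0\}\ \ \forall t\in[2,T]\}.
$$

Let $D_T(L,l)$ be the set of all $(u,v)\in\mathbb R^T\times\mathbb R^{T-1}$ that satisfy the turn on, turn off and trivial inequalities

$$
\sum_{i=t-L+1}^{t}v_i\le u_t \qquad \forall t\in[L+1,T], \tag{3}
$$

$$
\sum_{i=t-l+1}^{t}v_i\le 1-u_{t-l} \qquad \forall t\in[l+1,T], \tag{4}
$$

$$
v_t\ge0,\qquad v_t\ge u_t-u_{t-1} \qquad \forall t\in[2,T]. \tag{5}
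$$

We will show that $D_T(L,l)=\operatorname{conv}(C_T(L,l))$.

### 2.1 Turn on/off inequalities in triangular form

Let $w_t=v_t+u_{t-1}-u_t$, $t\in[2,T]$, be the usual shut-down variables. We work in the coordinates

$$
(u_1,\ v_2,w_2,\ v_3,w_3,\ \dots,\ v_T,w_T).
$$

This linear change of coordinates is invertible, because $u_t=u_1+\sum_{i=2}^t(v_i-w_i)$. With the convention $v_i=w_i=0$ for $i\le1$, define for $t\in[2,T]$

$$
a_t=1-u_{t-1}-\sum_{i=t-l+1}^{t-1}w_i,\qquad\qquad b_t=u_{t-1}-\sum_{i=t-L+1}^{t-1}v_i. \tag{6}
$$

Both are affine functions of the coordinates of periods before $t$.

**Proposition 2.1.** *$D_T(L,l)$ is the set of points with*

$$
0\le u_1\le1,\qquad 0\le v_t\le a_t,\qquad 0\le w_t\le b_t\qquad\forall t\in[2,T]. \tag{7}
$$

*Proof.* Substituting $u_t=u_{t-1}+v_t-w_t$ turns (3) into $w_t\le b_t$. Substituting $u_{t-l}=u_{t-1}-\sum_{i=t-l+1}^{t-1}(v_i-w_i)$ turns (4) into $v_t\le a_t$. Inequalities (5) are $v_t,w_t\ge0$.

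The remaining inequalities of (7) follow from these. For $t\in[2,L+1]$, the inequality $w_t\le b_t$ reads $w_2+\dots+w_t\le u_1$, so the case $t=L+1$ implies the earlier cases and $u_1\ge0$. For $t\in[2,l+1]$, the inequality $v_t\le a_t$ reads $v_2+\dots+v_t\le1-u_1$, so the case $t=l+1$ implies the earlier cases and $u_1\le1$. ∎

On a schedule, $a_t$ and $b_t$ indicate whether a start-up and a shut-down, respectively, are allowed in period $t$. This is the content of the next result.

**Proposition 2.2.** *$C_T(L,l)$ is the set of points with*

$$
u_1\in\{0,1\},\qquad v_t\in\{0,a_t\},\qquad w_t\in\{0,b_t\}\qquad\forall t\in[2,T], \tag{8}
$$

*and $a_t,b_t\in\{0,1\}$ at each of these points.*

*Proof.* Suppose that periods $1,\dots,t-1$ form a feasible schedule. A start-up in $[t-L+1,t-1]$ keeps the generator on through period $t-1$. So there is at most one such start-up, and if there is one then $u_{t-1}=1$. Hence $b_t=1$ if the generator is on in period $t-1$ and has no such start-up, that is, if it may shut down in period $t$; otherwise $b_t=0$. Exchanging on and off, $a_t=1$ if it may start up in period $t$, and $a_t=0$ otherwise.

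The generator may always keep its state, and $a_t,b_t$ are not both $1$. So the feasible continuations to period $t$ are exactly those with $v_t\in\{0,a_t\}$ and $w_t\in\{0,b_t\}$. The result follows by induction on $t$. ∎

### 2.2 Linear inequality description

The passage from (8) to (7) has nothing to do with generators.

**Lemma 2.3.** *For $k\in[1,n]$, let $f_k$ be an affine function of $x_1,\dots,x_{k-1}$ (so $f_1$ is a constant), and let*

$$
S_n=\{x\in\mathbb R^n\mid x_k\in\{0,f_k(x_1,\dots,x_{k-1})\}\ \ \forall k\in[1,n]\}.
$$

*If $0\le x_k\le f_k(x_1,\dots,x_{k-1})$ for all $k\in[1,n]$, then $x\in\operatorname{conv}(S_n)$.*

*Proof.* The case $n=1$ is clear. For $n>1$, write $x=(y,x_n)$; by induction, $y\in\operatorname{conv}(S_{n-1})$. The maps $z\mapsto(z,0)$ and $z\mapsto(z,f_n(z))$ are affine and send $S_{n-1}$ into $S_n$. Hence $(y,0)$ and $(y,f_n(y))$ belong to $\operatorname{conv}(S_n)$, and $x$ lies on the segment between them. ∎

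**Theorem 2.4** (Rajan and Takriti; Malkin). *For all $T\ge 2$ and $L,l\in[1,T-1]$,*

$$
D_T(L,l)=\operatorname{conv}(C_T(L,l)).
$$

*Proof.* Every point of (8) satisfies (7), since $a_t,b_t\ge0$ there, and (7) defines a convex set. Conversely, every point of (7) is a convex combination of points of (8), by Lemma 2.3 with $(f_1,\dots,f_{2T-1})=(1,a_2,b_2,\dots,a_T,b_T)$. By Propositions 2.1 and 2.2, these two sets are $D_T(L,l)$ and $C_T(L,l)$. ∎

### 2.3 Strength of the inequalities

Rajan and Takriti also prove that their inequalities are facets, by listing affinely independent schedules for each family. In triangular form, one construction covers all the families.

**Proposition 2.5.** *For $L,l\in[1,T-1]$, the polytope $\operatorname{conv}(C_T(L,l))$ is full-dimensional, and each inequality in (3)–(5) describes a facet of it.*

*Proof.* From (6), we have $a_2=1-u_1$, $b_2=u_1$, and for $t\in[2,T-1]$

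$$
a_{t+1}=(a_t-v_t)+w_{t-l+1},\qquad b_{t+1}=(b_t-w_t)+v_{t-L+1}. \tag{9}
$$

Choose the coordinates in order, setting each to half its upper bound in (7). By (9), all the bounds are positive. So every inequality is strict at the resulting point, and the polytope is full-dimensional.

Now fix one inequality of (3)–(5). For some $s$, it reads $v_s\ge0$, or $w_s\ge0$, or $w_s\le b_s$ with $s\ge L+1$, or $v_s\le a_s$ with $s\ge l+1$. Repeat the construction, but choose that one coordinate so that the fixed inequality is tight.

The bounds remain positive. Indeed, a term in parentheses in (9) vanishes only if we set $w_s=b_s$ or $v_s=a_s$. In the first case $b_{s+1}=v_{s-L+1}>0$, because $s-L+1\ge2$; in the second, likewise, $a_{s+1}=w_{s-l+1}>0$. We obtain a point of $D_T(L,l)$ at which only the fixed inequality is tight. By Theorem 2.4, that inequality describes a facet. ∎

### 2.4 Time-dependent minimum up/down times

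Suppose that $L$ and $l$ in (1) and (2) are replaced by $L_i$ and $l_i$, which depend on the period $i$ of the switch. In place of (6), put

$$
a_t=1-u_{t-1}-\sum_{i\in[2,t-1]:\ i+l_i>t}w_i,\qquad b_t=u_{t-1}-\sum_{i\in[2,t-1]:\ i+L_i>t}v_i. \tag{10}
$$

**Proposition 2.6.** *For arbitrary positive integers $L_i,l_i$, $i\in[2,T]$, the convex hull of the feasible schedules is described by (7), with $a_t,b_t$ as in (10).*

*Proof.* The start-ups that forbid a shut-down in period $t$ are those in periods $i<t$ with $i+L_i>t$, and each of them keeps the generator on through period $t-1$. The same holds with on and off exchanged. So the proof of Proposition 2.2 applies with these index sets, and the feasible schedules are given by (8), with $a_t,b_t\in\{0,1\}$. They therefore satisfy (7), and Lemma 2.3 gives the reverse inclusion. ∎

The corresponding formulation of Queyranne and Wolsey also allows maximum times, but assumes $L_{i+1}\ge L_i-1$ and $l_{i+1}\ge l_i-1$ (see Kalinowski et al., 2018, Section 4). Proposition 2.6 covers minimum times only, and needs no such assumption.

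## 3 Comparison with earlier proofs

Both earlier routes have three parts: the inequalities are valid, the polytope they define is integral, and its integer points are schedules. Here the first and third parts merge into Proposition 2.2, which only spells out when a switch is allowed. The second part, where the difficulty lay, is replaced by Lemma 2.3.

Rajan and Takriti also use induction on time. They first decompose the earlier periods and then select some of the eligible schedules to switch. This requires dividing weights and carrying two extra identities in the induction hypothesis. Lemma 2.3 works in the opposite order, and first moves the last coordinate to one of its bounds. At a bound, either every eligible schedule switches or none does, so nothing has to be selected or recorded.

The network dual route, specialized to our setting, introduces $V_t=u_1+\sum_{i=2}^t v_i$ and $W_t=\sum_{i=2}^t w_i$. Then (3)–(5) become

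$$
W_t\le V_{t-L},\qquad V_t\le W_{t-l}+1,\qquad V_{t-1}\le V_t,\qquad W_{t-1}\le W_t.
$$

One must then invoke total unimodularity, or reprove the integrality of such difference systems, for instance by rounding. After that, the integer solutions still have to be identified with the schedules. The present proof needs only the standard shut-down variables and the fact that affine maps preserve convex combinations.

## 4 Conclusions

We have shown that the turn on/off and trivial inequalities form a triangular system whose endpoint solutions are exactly the feasible schedules. This gives an elementary proof of the convex hull theorem of Rajan and Takriti. It also gives their facet results, and the convex hull for arbitrary time-dependent minimum up/down times.

The argument uses the fact that each variable has one lower and one upper bound in terms of the past. Maximum up/down times add a second lower bound, so Lemma 2.3 does not apply to them as it stands. For that case, the network dual method remains the appropriate tool.

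## References

Dais, D. I., Haase, C., and Ziegler, G. M. (2001). All toric local complete intersection singularities admit projective crepant resolutions. *Tohoku Mathematical Journal*, 53:95–107. arXiv:math/9812025.

Elgersma, M. B., Aardal, K. I., de Weerdt, M. M., and Morales-España, G. (2026). Tight formulations for unit commitment with different levels of details – Part I: Models and theoretical insights. arXiv:2607.07421.

Gentile, C., Morales-España, G., and Ramos, A. (2017). A tight MIP formulation of the unit commitment problem with start-up and shut-down constraints. *EURO Journal on Computational Optimization*, 5:177–201.

Kalinowski, T., Lidén, T., and Waterer, H. (2018). Tight MIP formulations for bounded length cyclic sequences. arXiv:1809.01773.

Lee, J., Leung, J., and Margot, F. (2004). Min-up/min-down polytopes. *Discrete Optimization*, 1:77–85.

Malkin, P. (2003). Minimum runtime and stoptime polyhedra. Manuscript, CORE, Université catholique de Louvain.

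Nakajima, H. (1986). Affine torus embeddings which are complete intersections. *Tohoku Mathematical Journal*, 38:85–98.

Pochet, Y. and Wolsey, L. A. (2006). *Production Planning by Mixed Integer Programming*. Springer, New York.

Queyranne, M. and Wolsey, L. A. (2017). Tight MIP formulations for bounded up/down times and interval-dependent start-ups. *Mathematical Programming*, 164:129–155.

Rajan, D. and Takriti, S. (2005). Minimum up/down polytopes of the unit commitment problem with start-up costs. IBM Research Report RC23628.

[^1]: The corresponding displays in Rajan and Takriti (2005) run one period further. We follow the definition in their text and proofs, under which a start-up commits the generator for $L$ periods in all. The extra period is a misprint: for $T=3$ and $L=l=1$, it would exclude $u=(0,1,0)$, $v=(1,0)$, which satisfies (3)–(5).

[^2]: We have not seen Malkin's manuscript. Our account of it, and of the details of the two later works, relies on Kalinowski et al. (2018) and on the abstract of Queyranne and Wolsey (2017).
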